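# Sparse matrix bipartitioning under a growth condition: optimal volume in polynomial time with a small extra imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse matrix bipartitioning asks for a balanced split of the nonzeros that cuts as few rows and columns as possible. We show that a volume no larger than the optimum can be attained in polynomial time, with an arbitrarily small fixed extra imbalance, for every matrix that satisfies a growth condition. Roughly, breaking any portion of the matrix into pieces of relative size $1/q$ must cost, pro rata, $\Omega((\log q)^{2+\nu})$ times as much as a bipartitioning, for some $\nu>0$.

The condition holds for finite element matrices from quasi-uniform meshes of a fixed domain, in any fixed dimension. For these matrices, the time is $2^{\mathrm{poly}(1/\delta)}N^{O(1)}$ for $N$ nonzeros and extra imbalance $\delta$. The algorithm is deterministic, uses no geometric information, and also applies to graph and hypergraph bisection.

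Even under the growth condition, the problem is NP-hard if no extra imbalance is allowed, or if there are three parts instead of two.

## 1 Introduction

A parallel sparse matrix-vector multiplication starts by distributing the nonzeros over the processors. Every row or column that is shared between processors causes communication. In practice, the distribution is found by heuristics, often by repeated splitting into two parts.

How far are these heuristics from the optimum on large matrices? Pelt and Bisseling [19] and Knigge and Bisseling [13] developed branch-and-bound algorithms to supply optimal volumes for comparison. The latter authors solved 839 matrices with up to 100,000 nonzeros and proved the problem NP-complete. They found no simple parameter that identifies the difficult instances. A three-dimensional mesh with $N$ nonzeros has volume of order $N^{2/3}$, so a search that is exponential in the volume cannot reach the sizes for which the heuristics are intended.

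This paper makes two contributions: (i) we identify a property, the growth of the volume with the number of processors, under which the optimal volume can be attained in polynomial time with a small extra imbalance; (ii) we show that both the extra imbalance and the restriction to two parts are necessary, unless P = NP.

We identify a matrix with its set $A$ of $N$ nonzeros. A *line* is a nonempty row or column. For $B\subseteq A$, let $\partial B$ be the set of lines that meet both $B$ and $A\setminus B$. The *communication volume* of this bipartitioning is
$$\mathrm{VOL}(B)=|\partial B|.$$
The bipartitioning is *$\epsilon$-balanced* if both parts have at most $(1+\epsilon)N/2$ nonzeros. We write $V(\epsilon)$ for the least volume of an $\epsilon$-balanced bipartitioning.

For a set $C$ of lines, join two nonzeros if they share a line outside $C$. We call the resulting connected components the *pieces* of $A-C$.

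**Definition 1.1.** Let $M$ be an integer volume budget with $1\le M\le 2N$. The pair $(A,M)$ has *growth* $\gamma$, with threshold $q_0\ge2$ and *exceptional fraction* $\eta$, if there is a *core* $A'\subseteq A$ with $|A'|\ge(1-\eta)N$ and the following property. For every $q\ge q_0$ and every set $C$ of lines, at most
$$\frac{|C|}{\gamma(q)M}\,N$$
nonzeros of $A'$ lie in pieces of $A-C$ of size at most $N/q$.

For $\eta=0$, this says that an equal split over $q$ processors must cut at least $\gamma(q)M$ lines, and that no portion of the matrix can be broken up at a cheaper rate. Meshes of dimension $D$ have growth $\Omega(q^{1/D})$. The exceptional fraction allows for loosely attached entries, such as isolated diagonal elements.

**Theorem 1.2.** *Fix $c,\nu>0$ and $q_0\geq 2$, and let $\gamma(q)=c(\log_2q)^{2+\nu}$ or $\gamma(q)=cq^\nu$. There is a deterministic algorithm that, given $A$, $M$ and a rational $\delta\in(0,1)$, computes a number $\tau$ and a list $\mathcal L$ of subsets of $A$ with the following properties.*

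1. *For every $B\subseteq A$ with $\mathrm{VOL}(B)\le M$, there is a $B'\in\mathcal L$ with*
$$\mathrm{VOL}(B')\le \mathrm{VOL}(B)\qquad\text{and}\qquad|B\triangle B'|\le\tau N.$$
2. *If $(A,M)$ has growth $\gamma$ with threshold $q_0$ and exceptional fraction $\eta$, then $\tau\le\delta+18\eta$.*

*The running time is $f(\delta)N^{O(1)}$, with an absolute constant in the exponent. For $\gamma(q)=cq^\nu$, we can take $f(\delta)=2^{(1/\delta)^{O(1)}}$.*

In particular, if $V(\epsilon)\le M$, the list contains an $(\epsilon+2\tau)$-balanced bipartitioning of volume at most $V(\epsilon)$. The algorithm needs neither $\eta$ nor the core. Property 1 holds for every input, so the growth condition need not be verified in order to trust the output.

Most related algorithms concern graphs. Delling et al. [7] developed the packing bounds that were adapted in [13]. Minimum bisection can be solved in time $2^{O(M)}n^{O(1)}$ for cut size $M$ [1, 14]. The hypergraph problem is W[1]-hard in $M$, already for degree two [18]. Feige and Mahdian [9] find graph separators with no loss in size and an extra imbalance $\delta$, which is the type of guarantee we obtain, in time exponential in $M$. Without any hypothesis on the graph, the Small-Set Expansion Hypothesis excludes even a constant-factor approximation of balanced separators [20].

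Polynomial-time results are known for special classes. Bisection can be solved exactly on two-dimensional solid grids [17]. For planar graphs there is a bicriteria approximation scheme [10]. For Abelian Cayley graphs of low degree there is an approximation scheme for sparsest cut [6].

The closest work is that of Arora, Ge and Sinop [3]. They approximate the sparsest cut within $1+\delta$ in time $2^{O(r)}n^{O(1)}$ if sets of size $O(n/r)$ expand by a factor $\Omega_\delta(\sqrt{\log n\log r})$ more than that cut. On a three-dimensional mesh this requires $r=\Omega(\log^{3/2}n)$, so the bound is superpolynomial. Their hypothesis concerns one scale and ours all scales, and neither implies the other. Our gap does not depend on the instance size, we allow hyperedges of any size, and we lose nothing in the cut. To our knowledge, no polynomial-time algorithm with this last guarantee was known for unstructured three-dimensional meshes, even for the edge cut.

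The plan of using a multicommodity flow to list approximate solutions, and then improving them by a minimum cut, comes from [3] and from Andersen and Lang [2]. That improvement step loses a factor in the cut. Our main new tool is the enclosure procedure of Section 3.4, which removes the loss. It is modelled on De Giorgi's density estimates for minimal surfaces; see [15].

Section 2 gives the hardness results. Section 3 presents the algorithm and proves Theorem 1.2. Section 4 applies it to benchmarking, meshes, graphs, and more than two parts. Section 5 concludes.

## 2 Hardness results

This section shows what cannot be expected from the growth condition. All instances constructed here have growth $q^{1/3}$, with $q_0=8$ and $\eta=0$.

### 2.1 Preliminaries

For a partitioning into $p$ parts, the volume is $\sum_\ell(\lambda_\ell-1)$, where $\lambda_\ell$ is the number of parts met by line $\ell$. We think of the parts as colors. We reduce from two NP-complete problems [11, 5].

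> **Graph Bisection**
> **Input:** A graph with an even number of vertices, and an integer $k$.
> **Question:** Can the vertices be split into equal halves while cutting at most $k$ edges?

> **Three-Terminal Cut**
> **Input:** A graph with three terminals, and an integer $k$.
> **Question:** Can the vertices be split into three parts, one per terminal, while cutting at most $k$ edges?

The following construction adapts the clique expansion and the dominating colors of [13].

**Definition 2.1.** Let $H=(U,F)$ be a connected graph with two or three terminals. Put $s=|F|+1$, $w=|U|s^2$ and $S=(7w)^3$. The *block expansion* of $H$ starts from disjoint dense blocks, of size $S\times S$ for each terminal and $s\times s$ for every other vertex. For each $i$, if the $i$th edge is $\{u,v\}$, we merge the $i$th rows of the blocks of $u$ and $v$.

**Lemma 2.2.** *Let $A$ be the block expansion of $H$, and let $1\le M\le|F|$.*

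1. *The pair $(A,M)$ has growth $q^{1/3}$, with $q_0=8$ and $\eta=0$.*
2. *Coloring whole blocks according to a coloring of $U$ gives a volume equal to the number of cut edges.*
3. *Every partitioning of $A$ of volume at most $M$ induces a coloring of $U$ that cuts at most $M$ edges. Fewer than $s^2$ nonzeros differ in color from their vertex.*

*Proof.* For part 1, let $k=|C|$ and $8\le q\le N$. For larger $q$ there is nothing to prove. The matrix is connected, so we may assume $k\ge1$.

If $k\le S/2$, then all but at most $k^2$ nonzeros of a terminal block lie in one piece, of size at least $3S^2/4>N/8$. If $k>S/2$, the whole block has fewer than $2kS$ nonzeros. Hence at most $w+6kS\le7kS$ nonzeros lie in small pieces. This suffices, because
$$7S\le S^{4/3}/M\le N/(q^{1/3}M).$$

Part 2 is immediate, since only merged rows can be cut.

For part 3, fewer than $s$ lines are cut, so every block has an uncut row and an uncut column. All uncut lines of a block therefore have the same color, which we give to its vertex. Every row of the block contains this color. Each cut edge thus gives its own cut row. A nonzero of another color lies in both a cut row and a cut column, so there are at most $M^2<s^2$ such nonzeros. ∎

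### 2.2 Exact balance and three parts are NP-hard

**Theorem 2.3.** *The following tasks are NP-hard for pairs $(A,M)$ with growth $q^{1/3}$, $q_0=8$ and $\eta=0$.*

1. *Decide whether $V(0)\le M$.*
2. *Distinguish the case in which some three-way partitioning with parts of size at most $0.34N$ has volume at most $M$ from the case in which none with parts of size at most $0.6N$ does.*

*Proof.* In both reductions we may assume that $k$ is at most the number of edges.

For part 1, take an instance of Graph Bisection with $n$ vertices. Add two terminals, each adjacent to all original vertices, form the block expansion, and set $M=k+n$. A bisection with at most $k$ cut edges gives $V(0)\le M$.

Conversely, take a $0$-balanced bipartitioning of volume at most $M$ and its induced coloring. The terminals have different colors, since $2S^2-s^2>N/2$. The other vertices are split equally, since otherwise one part would have more than $N/2+s^2-s^2$ nonzeros. Exactly $n$ of the added edges are cut, leaving at most $k$ original cut edges.

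For part 2, take an instance of Three-Terminal Cut. Discard components without terminals, and add a vertex adjacent to the three terminals. This makes the graph connected and raises the optimum by exactly two. Form the block expansion and set $M=k+2$.

A terminal cut of size at most $M$ gives parts of size at most $S^2+w\le0.34N$. Conversely, a partitioning of volume at most $M$ with parts of size at most $0.6N$ gives the terminals distinct colors, because $2S^2-s^2>0.6N$. ∎

## 3 Algorithm

The algorithm has three stages. First, a linear program finds flows that spread every nonzero, outside an exceptional set, over many others. Second, we branch on the colors of a constant number of nonzeros and use a flow to guess almost all other colors. Third, we turn a good guess into two large sets that are entirely red and entirely blue in some solution of no greater volume. A minimum cut between these sets finishes the computation.

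### 3.1 Minimum cuts and tight sets

Let $I(B)$ be the set of lines contained in $B$. For weights $x$, write $x(\cdot)$ for the total weight of a set.

**Lemma 3.1.** *Let $w_a$ be rational weights on the nonzeros, and let $x_\ell\ge0$ be rational weights on the lines. The function*
$$B\mapsto \mathrm{VOL}(B)+w(B)-x(I(B))$$
*is submodular. On any interval $B_0\subseteq B\subseteq B_1$, it has a unique largest minimizer, computable by one maximum flow.*

*Proof.* The volume equals the number of lines meeting $B$ minus $|I(B)|$. The indicator that $B$ meets a line is submodular, and the indicator that $B$ contains it is supermodular. Hence the function is submodular, and its minimizers are closed under union.

To minimize it, give each line a node "met" of cost $1$ and a node "contained" of cost $-1-x_\ell$. Choosing "contained" requires all nonzeros of the line. Choosing a nonzero $a$ costs $w_a$ and requires "met" for its lines. This minimum-weight closure problem is a minimum cut problem [21]. ∎

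**Definition 3.2.** A set $S\subseteq A$ is *tight over* $Y\subseteq A$ if $\mathrm{VOL}(S\cap Z)\ge \mathrm{VOL}(S)$ for all $Z\supseteq Y$.

Such a set is also tight over every superset of $Y$. By submodularity, it satisfies
$$\mathrm{VOL}(Z\cup S)\le \mathrm{VOL}(Z)\qquad\text{for all }Z\supseteq Y.\tag{1}$$

### 3.2 Spreading flows

A *path* is a sequence of nonzeros in which consecutive ones are joined by a common line, with no line used twice. A single nonzero also counts as a path.

**Definition 3.3.** A *$q$-flow from* $A_0\subseteq A$ assigns to each $a\in A_0$ a random path that starts at $a$ and ends at any given nonzero with probability at most $q/N$. Its *congestion* is the maximum, over all lines, of the expected number of paths using that line.

The general duality argument of Leighton and Rao [16] loses a factor $\log N$ between cuts and flows. Growth removes this factor. Define
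$$\beta_j=4j\sum_{i\ge0}\frac{4^i}{\gamma\big(2^{2^ij}\big)}.\tag{2}$$

**Proposition 3.4.** *Let $(A,M)$ have growth $\gamma$ with core $A'$, and let $j$ be an integer with $2^j\ge q_0$. Then there is a $2^j$-flow from $A'$ of congestion at most $\beta_jN/M$.*

*Proof.* Give the lines lengths $x_\ell\ge0$ of sum $1$, and let $\mathrm{dist}$ be the resulting path distance. By the minimax theorem, it suffices to find, for each such choice, a $2^j$-flow of total expected length at most $\beta_jN/M$.

Let $\rho_j(a)$ be the least radius of a closed ball around $a$ that contains more than $N/2^j$ nonzeros. This radius is finite for $a\in A'$, by the growth condition with $C=\emptyset$. Send $a$ along a shortest path to a uniformly random member of that ball. This gives a $2^j$-flow of expected length at most
$$R_j=\sum_{a\in A'}\rho_j(a).$$
With $\phi_j=N/(\gamma(2^j)M)$, we will prove
$$R_j\le2R_{2j}+4j\phi_j.\tag{3}$$
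Since $R_j=0$ for $2^j>N$, iterating (3) proves the proposition.

For $b\in A$, define
$$f_b(a)=\max\{0,\rho_j(b)-\mathrm{dist}(a,b)\},$$
with $f_b=0$ if $\rho_j(b)$ is infinite. Each $f_b$ is positive on at most $N/2^j$ nonzeros. Put $k=2j$ and $f(a)=(f_b(a))_{b\in A}$.

Let $a\in A'$. More than $N/2^k$ nonzeros $b$ lie within distance $\rho_{2j}(a)$ of $a$. For each of them, $\rho_j(b)\ge\rho_j(a)-\mathrm{dist}(a,b)$, and so $f_b(a)\ge\rho_j(a)-2\rho_{2j}(a)$. Consequently,
$$\|f(a)\|_k\ge\tfrac12N^{1/k}\big(\rho_j(a)-2\rho_{2j}(a)\big).\tag{4}$$

We round these vectors using exponential clocks, a device used for multiway cuts in [4]. Choose independent positive variables $\xi_b$ such that $\xi_b^{-k}$ is exponential with rate $1$. Their common mean $\mu$ is finite, since $k\ge2$.

For a nonnegative vector $u\ne0$, the variables $(u_b\xi_b)^{-k}$ are exponential with rates $u_b^k$. Hence $\max_bu_b\xi_b$ has mean $\mu\|u\|_k$. The maximizing index is independent of the maximum, and it equals $b$ with probability $u_b^k/\|u\|_k^k$.

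For a threshold $s>0$, give $a$ the label $b$ that maximizes $f_b(a)\xi_b$, provided this maximum exceeds $s$. Otherwise leave $a$ unlabelled. Let $C_s$ consist of the lines that contain a labelled nonzero but whose nonzeros do not all have the same label. Every labelled nonzero lies in a piece of $A-C_s$ of size at most $N/2^j$. So at most $\phi_j|C_s|$ core nonzeros are labelled. Taking expectations and integrating over $s$ gives
$$\mu\sum_{a\in A'}\|f(a)\|_k\le\phi_j\sum_\ell\int_0^\infty\Pr[\ell\in C_s]\,ds.\tag{5}$$

Fix a line $\ell$, and let $u_b$ and $v_b$ be the maximum and minimum of $f_b$ on it. Then $0\le u_b-v_b\le x_\ell$. We may assume $u\ne0$, since otherwise $\ell$ is never in $C_s$.

The probability that some nonzero of $\ell$ is labelled integrates to $\mu\|u\|_k$. All its nonzeros get label $b$ if $v_b\xi_b$ exceeds $s$ and every $u_{b'}\xi_{b'}$ with $b'\ne b$. The probability of this event integrates to at least $\mu v_b^k/\|u\|_k^{k-1}$. Therefore
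$$\int_0^\infty\Pr[\ell\in C_s]\,ds\le\mu\,\frac{\|u\|_k^k-\|v\|_k^k}{\|u\|_k^{k-1}}\le\mu k\|u-v\|_k\le\mu kN^{1/k}x_\ell.$$
Substituting this and (4) into (5) yields (3). ∎

We now fix the parameters. Put $\theta=\delta/1025$, and choose integers $J\le K$ such that
$$2^{J-1}\ge q_0,\qquad2^{-J}\le\theta,\qquad2\sum_{j\ge J-1}\beta_j\le\theta,\qquad2\beta_{K-1}\le2^{-J-8}.\tag{6}$$
For logarithmic growth, (2) gives $\beta_j=O(j^{-1-\nu})$, so such integers exist. For power growth, $\beta_j=O(j2^{-\nu j})$, and we can take $J,K=O(\log(2/\delta))$. In both cases they are independent of $A$ and $M$. Set
$$t=N/2^{J+5},\qquad r=2^{K+J+11}.$$
If $N\le r$, we list all subsets of $A$ and return $\tau=0$. From now on, assume $N>r$. Let $\mathcal J=\{j\ge J:2^j<N\}$, and note that $K\in\mathcal J$.

**Lemma 3.5.** *In polynomial time we can find a set $E\subseteq A$ and, for each $j\in\mathcal J$, a $2^j$-flow from $A\setminus E$ of congestion at most $\kappa_j$, such that*
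$$M\sum_{j\in\mathcal J}\kappa_j\le\theta N\qquad\text{and}\qquad M\kappa_K\le t/8.\tag{7}$$
*If $(A,M)$ has growth $\gamma$ with exceptional fraction $\eta$, then $|E|\le2\eta N$.*

*Proof.* Use variables $z_a\in[0,1]$, and variables $\kappa_j\geq 0$ subject to (7). For each $j\in\mathcal J$, require the following in the incidence graph of nonzeros and lines. Each $a$ sends $1-z_a$ units of its own commodity, with at most $2^{j-1}/N$ units going to any one nonzero. The total flow through any line is at most $\kappa_j/2$. Minimize $\sum_a z_a$. This linear program has polynomial size and is always feasible.

Let $E=\{a:z_a>1/2\}$. For $a\notin E$, decompose its flows into simple paths and normalize each flow to value $1$. This at most doubles the flows, so they have the required properties.

Under the growth condition, Proposition 3.4 and (6) give a feasible solution with $\kappa_j=2\beta_{j-1}N/M$, with $z_a=0$ on the core and $z_a=1$ elsewhere. The optimum is then at most $\eta N$. ∎

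The algorithm will return
$$\tau=\delta+9|E|/N.\tag{8}$$
If $E=A$, the list $\{\emptyset\}$ suffices. We therefore assume $E\ne A$. All $\kappa_j$ are then positive, because $2^j<N$.

### 3.3 Branching

Write $\Delta(B,B')=|(B\triangle B')\setminus E|$ for the distance between two sets outside $E$.

**Proposition 3.6.** *In time $2^rN^{O(1)}$ we can compute a list of sets of volume at most $2M$ with the following property. For every $B$ with $\mathrm{VOL}(B)\le M$, some member $G$ satisfies $\Delta(G,B)\le3t$.*

*Proof.* Use the $q$-flow with $q=2^K$. For $a\notin E$, let $\omega(a,b)$ be the probability that the path from $a$ ends at $b$, and put
$$\pi(a)=\sum_b\omega(a,b)\mathbf 1_B(b).$$
A path that changes sides uses a line of $\partial B$. Hence
$$\sum_{a\notin E}|\pi(a)-\mathbf 1_B(a)|\le\kappa_KM\le t/8.$$
At most $t/2$ terms of this sum exceed $1/4$.

Choose a prime $P$ with $N\le P\le2N$. Identify $A$ with a subset of $\mathbb Z_P$, and extend $\omega$ by zero. For independent uniform $u,v\in\mathbb Z_P$, the samples $b_i=u+iv$, $1\le i\le r$, are uniform and pairwise independent. The estimate
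$$\hat\pi(a)=\frac Pr\sum_{i=1}^r\omega(a,b_i)\mathbf 1_B(b_i)$$
has mean $\pi(a)$ and variance at most $(P/r)\sum_b\omega(a,b)^2\le2q/r$.

By Chebyshev's inequality, some pair $(u,v)$ has $|\hat\pi(a)-\pi(a)|\ge1/4$ for at most $32qN/r=t/2$ nonzeros. For this pair, the set $G_0=\{a\notin E:\hat\pi(a)>1/2\}$ satisfies $\Delta(G_0,B)\le t$.

We try all pairs $(u,v)$ and all $2^r$ colorings of the samples. For each resulting $G_0$, we use Lemma 3.1 to find a set $G$ minimizing
$$\mathrm{VOL}(G)+(M/t)\,\Delta(G,G_0),$$
and keep it if its volume is at most $2M$. For the correct choice, comparison with $B$ bounds the minimum by $2M$. Thus $G$ is kept and $\Delta(G,G_0)\le2t$. ∎

### 3.4 Enclosing a solution

A good guess can still have wrongly colored nonzeros at unknown positions. We will enlarge the guess until it contains a tight set $S$, without knowing $S$. Each round halves the part of $S$ that is still missing.

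The first lemma needs no growth condition. It advances a cut until it touches most of the lines cut by any nearby tight set.

**Lemma 3.7 (Sweeping).** *Given $Y\subseteq A$ and a rational $\alpha>0$, we can compute in polynomial time a set $Z\supseteq Y$ with the following properties.*

1. *$\mathrm{VOL}(Z)+\alpha|Z\setminus Y|\le2\,\mathrm{VOL}(Y)$.*
2. *For every $S$ tight over $Y$, at most $2\alpha|S\setminus Y|$ lines of $\partial S$ are disjoint from $Z$.*

*Proof.* For line rewards $x\ge0$ and sets $Z\supseteq Y$, define
$$\Phi_x(Z)=\mathrm{VOL}(Z)+\alpha|Z\setminus Y|-x(I(Z)).$$
Let $h=\min\Phi_0$, so that $0\le h\le \mathrm{VOL}(Y)$. We start at $x=0$ and raise the rewards in phases, keeping the minimum equal to $h$.

In phase $i$, let $Z_i$ be the largest minimizer. Raise $x_\ell$ at unit speed for all $\ell\in\partial Z_i$. This leaves $\Phi_x(Z_i)$ unchanged. End the phase when any further increase would lower the minimum, or when the total elapsed time reaches $1/2$. In the latter case, stop and return $Z=Z_i$. Let $\sigma_i$ be the duration of phase $i$.

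If a phase ends before time $1/2$, some minimizer then contains a line of $\partial Z_i$. Since $Z_i$ is still a minimizer, $Z_{i+1}\supsetneq Z_i$. There are thus at most $N+1$ phases.

The duration of a phase is found by Dinkelbach's iteration [8]. Try the entire remaining time. If a minimizer $Z'$ then has value below $h$, shorten the duration until $Z'$ has value $h$, and repeat. The positive integer $|\partial Z_i\cap I(Z')|$ decreases at each repetition. A phase multiplies the common denominator by at most the number of lines. Hence the whole process takes polynomial time.

For property 1, induction on $i$ gives
$$\mathrm{VOL}(Z_i)+\alpha|Z_i\setminus Y|=h+x(I(Z_i))\le h+\sum_{i'<i}\sigma_{i'}\mathrm{VOL}(Z_{i'})\le2h,$$
where $x$ is taken at the start of phase $i$.

For property 2, let $x$ be the final rewards. By (1), and because $\Phi_0(Z_1)=h$,
$$h\le\Phi_x(Z_1\cup S)\le h+\alpha|S\setminus Y|-x(I(S)).$$
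Therefore $x(I(S))\le\alpha|S\setminus Y|$.

Let $L$ be the set of lines of $\partial S$ that are disjoint from $Z$. For each $i$, none of them is cut by $S\cap Z_i$. Tightness then implies that at least $|L|$ lines are cut by $S\cap Z_i$ but not by $S$. Every such line is contained in $S$ and belongs to $\partial Z_i$. It follows that
$$x(I(S))=\sum_i\sigma_i\,|I(S)\cap\partial Z_i|\ge|L|/2.\qquad∎$$

A spreading flow converts this bound on lines into a bound on nonzeros.

**Lemma 3.8 (Locating).** *Given $Y\subseteq A$ and $j\in\mathcal J$, we can compute in polynomial time a set $X$ with $|X|\le32\kappa_j\mathrm{VOL}(Y)$ and the following property. If $S$ is tight over $Y$ and $|S\setminus Y|\le N/2^{j+2}$, then*
$$|S\setminus(Y\cup X\cup E)|\le\tfrac14|S\setminus Y|.$$

*Proof.* Apply Lemma 3.7 with $\alpha=1/(16\kappa_j)$ to obtain $Z$. In the $2^j$-flow, let $T$ be the set of $a\notin E$ whose path uses a line of $\partial Z$ with probability greater than $1/4$. Then $|T|\le4\kappa_j\mathrm{VOL}(Z)$. For $X=(Z\setminus Y)\cup T$, we get
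$$|X|\le16\kappa_j\big(\alpha|Z\setminus Y|+\mathrm{VOL}(Z)\big)\le32\kappa_j\mathrm{VOL}(Y).$$

Let $a\in S\setminus(Y\cup X\cup E)$. Its path ends in $S\setminus Y$ with probability at most $1/4$, and uses $\partial Z$ with probability at most $1/4$.

Suppose that neither happens. The path starts outside $Z$ and avoids $\partial Z$, so all its lines are disjoint from $Z$. Its endpoint lies outside both $Z$ and $S\setminus Y$, and hence outside $S$. The path therefore uses a line of $\partial S$ that is disjoint from $Z$.

There are at most $2\alpha|S\setminus Y|$ such lines. Counting the flow through them gives
$$\tfrac12|S\setminus(Y\cup X\cup E)|\le2\alpha\kappa_j|S\setminus Y|=\tfrac18|S\setminus Y|.\qquad∎$$

Adding all of $X$ to $Y$ could increase the volume too much. Instead, we reward the nonzeros of $X$ and let a minimum cut decide which ones to add.

**Lemma 3.9 (Absorbing).** *Given $Y,X\subseteq A$ and $\lambda>0$, let $Y'\supseteq Y$ minimize*
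$$\mathrm{VOL}(Y')+\lambda|(Y'\setminus Y)\setminus X|-\lambda|(Y'\setminus Y)\cap X|.$$
*Then*
$$\mathrm{VOL}(Y')+\lambda|Y'\setminus Y|\le \mathrm{VOL}(Y)+2\lambda|(Y'\setminus Y)\cap X|.\tag{9}$$
*Moreover, every $S$ tight over $Y$ satisfies $|S\setminus Y'|\le2|S\setminus(Y\cup X)|$.*

*Proof.* Comparing $Y'$ with $Y$ gives (9). Comparing $Y'$ with $Y'\cup S$ and using (1) gives
$$|(S\setminus Y')\cap X|\le|(S\setminus Y')\setminus X|\le|S\setminus(Y\cup X)|.$$
Adding the two parts of $S\setminus Y'$ proves the second claim. ∎

We say that $Y'$ is obtained by *absorbing $X$ into $Y$*. Put $W=|E|+128\theta N$.

**Proposition 3.10 (Enclosure).** *Given $G$ with $\mathrm{VOL}(G)\le2M$, we can compute in polynomial time a set $Y\supseteq G$ with $|Y\setminus G|\le4W$. It contains every $S$ that is tight over $G$ and satisfies $|S\setminus(G\cup E)|\le3t$.*

*Proof.* Use $\lambda=M/W$ throughout. Obtain $Y_J$ by absorbing $E$ into $G$. For $j=J,J+1,\ldots$, as long as $2^{j+2}\le N$, compute $X_j$ from $Y_j$ by Lemma 3.8, and obtain $Y_{j+1}$ by absorbing $X_j\cup E$ into $Y_j$. Return the last set.

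We first prove by induction that
$$\mathrm{VOL}(Y_j)+\lambda|Y_j\setminus G|\le4M.\tag{10}$$
If this holds for all earlier indices, then (7) gives
$$|E|+\sum_{i<j}|X_i|\le|E|+128M\sum_{i<j}\kappa_i\le W.$$
Now add the inequalities (9) for all absorptions so far. The sets of added nonzeros are disjoint, so each nonzero is counted at most once. The left side of (10) is thus at most $\mathrm{VOL}(G)+2\lambda W\le4M$. This proves (10), and with it $|Y\setminus G|\le4W$.

Let $S$ be as in the statement. It is tight over every $Y_j$. By Lemma 3.9,
$$|S\setminus Y_J|\le6t\le N/2^{J+2}.$$
Whenever $|S\setminus Y_j|\le N/2^{j+2}$, Lemmas 3.8 and 3.9 give
$$|S\setminus Y_{j+1}|\le\tfrac12|S\setminus Y_j|\le N/2^{j+3}.$$
For the last index, the bound is less than $1$. Hence $S\subseteq Y$. ∎

### 3.5 Combining the steps

*Proof of Theorem 1.2.* Compute the flows of Lemma 3.5 and the list of Proposition 3.6. For each member $G$, apply Proposition 3.10 to $G$ and to $A\setminus G$, obtaining $Y^+$ and $Y^-$. Add to $\mathcal L$ a set $B'$ of least volume in the interval
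$$A\setminus Y^-\subseteq B'\subseteq Y^+.\tag{11}$$
This interval contains $G$, and each of its members differs from $G$ in at most $8W$ nonzeros.

Now let $\mathrm{VOL}(B)\le M$, and take $G$ with $\Delta(G,B)\le3t$. Let $S$ have least volume among the sets with
$$G\cap B\subseteq S\subseteq G\cup B.$$
Then $\mathrm{VOL}(S)\le \mathrm{VOL}(B)$ and $\Delta(S,G)\le3t$.

For every $Z\supseteq G$, the set $S\cap Z$ also lies between $G\cap B$ and $G\cup B$. So $S$ is tight over $G$. Taking complements shows that $A\setminus S$ is tight over $A\setminus G$. By Proposition 3.10, we have $S\subseteq Y^+$ and $A\setminus S\subseteq Y^-$. Thus $S$ lies in the interval (11), and
$$\mathrm{VOL}(B')\le \mathrm{VOL}(S)\le \mathrm{VOL}(B).$$
Since $3t\le\theta N$, we also have
$$|B'\triangle B|\le8W+3t+|E|\le9|E|+1025\theta N=\tau N.$$
This proves property 1. Property 2 follows from (8) and Lemma 3.5.

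The total time is $2^rN^{O(1)}$. Here $r$ depends only on $\delta$ and the fixed growth parameters, and it is polynomial in $1/\delta$ for power growth. ∎

## 4 Applications

Throughout this section, $\gamma$ is one of the functions of Theorem 1.2.

### 4.1 Benchmarking

**Corollary 4.1.** *Suppose that an $\epsilon$-balanced bipartitioning exists, and that $(A,\max\{1,V(\epsilon)\})$ has growth $\gamma$ with exceptional fraction $\eta$. Put $\epsilon'=\epsilon+2\delta+36\eta$. In time $f(\delta)N^{O(1)}$ we can compute an $\epsilon'$-balanced bipartitioning whose volume $V'$ satisfies*
$$V(\epsilon')\le V'\le V(\epsilon).$$

*Proof.* Run the algorithm for $M=1,2,\ldots$. Stop when the list has an $(\epsilon+2\tau)$-balanced member of volume at most $M$, and return such a member of least volume. This happens at the latest for $M=\max\{1,V(\epsilon)\}$. Growth for one budget implies growth for all smaller budgets, so $\tau\le\delta+18\eta$ in every run. ∎

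The number $V'$ is a lower bound for every heuristic that respects imbalance $\epsilon$. If $V(\epsilon)=V(\epsilon')$, it is the exact optimum for both imbalances. Such equalities are common in the experiments of [13]. Among the 24 hard matrices tabulated there with results for both $\epsilon=0$ and $\epsilon=0.03$, the two volumes agree for 18.

### 4.2 Meshes

The next proposition allows entries outside the mesh, as well as long rows and columns.

**Proposition 4.2.** *Fix $d,D\ge1$ and $c_1,c_2>0$. Let $A$ be an $n\times n$ matrix with nonzero diagonal, in which every nonzero lies in some line of size at most $d$. Suppose there is a graph $H$ on $\{1,\ldots,n\}$, of maximum degree at most $d$, such that:*

1. *for each edge $\{i,j\}$, at least one of $A_{ij}$ and $A_{ji}$ is nonzero;*
2. *every vertex set $T$ with $0<|T|\le n/2$ has at least $c_1|T|^{1-1/D}$ leaving edges.*

*If $M\le c_2n^{1-1/D}$, then $(A,M)$ has growth $\Omega(q^{1/D})$, with $q_0=4d$ and $\eta=0$.*

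*Proof.* We have $n\le N\le2dn$. Let $4d\le q\le N$, and call a piece of $A-C$ *small* if its size is at most $N/q$. For a small piece $Q$, let $T_Q$ be the set of indices of its diagonal entries. Then $|T_Q|\le N/q\le n/2$.

Suppose that an edge $\{i,j\}$ with $A_{ij}\ne0$ leaves some $T_Q$. Then row $i$ or column $j$ belongs to $C$. There are at most $d|C|$ such edges, and each leaves at most two of the sets $T_Q$. By condition 2,
$$\sum_Q|T_Q|\le\frac{2d}{c_1}(N/q)^{1/D}|C|.$$

Every nonzero in a small piece lies in a line of size at most $d$. That line either belongs to $C$ or contains a diagonal entry of the same piece. The small pieces therefore contain at most
$$d|C|+2d\sum_Q|T_Q|\le\Big(d+\frac{4d^2}{c_1}\Big)(N/q)^{1/D}|C|$$
nonzeros. Finally, $(N/q)^{1/D}\le c_2N/(q^{1/D}M)$. ∎

For example, take a shape-regular, quasi-uniform triangulation, of mesh width $h$, of a fixed bounded connected polyhedral Lipschitz domain in $\mathbb R^D$, with $D\ge2$. Let $A$ have the usual pattern of linear finite elements.

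To verify condition 2, apply the Sobolev–Poincaré inequality
$$\inf_{z\in\mathbb R}\|u-z\|_{D/(D-1)}\le C\|\nabla u\|_1$$
to the piecewise linear interpolant $u$ of $\mathbf 1_T$. The left side is $\Omega(h^{D-1}|T|^{1-1/D})$. The right side is $O(h^{D-1})$ times the number of edges leaving $T$.

Sorting the nonzeros along one coordinate and splitting in the middle gives volume $O(n^{1-1/D})$. Corollary 4.1 therefore applies with $\eta=0$ and running time $2^{\mathrm{poly}(1/\delta)}N^{O(1)}$. The algorithm is given neither the coordinates nor the graph $H$.

### 4.3 Graphs, hypergraphs, and more parts

Section 3 never uses the fact that a nonzero lies in two lines. Theorem 1.2 therefore holds for unweighted hypergraphs, with vertices as nonzeros and nets as lines. The budget $M$ may then range up to the number of nets, and the polynomial in the running time is in the input size.

In a graph, a removed edge leaves at most two pieces. This gives the following consequence.

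**Corollary 4.3.** *Let an $n$-vertex graph have a bisection with at most $M$ cut edges, where $M\geq1$. Suppose that, for all $q\ge q_0$, every vertex set $T$ with $|T|\le n/q$ has at least $2\gamma(q)M|T|/n$ leaving edges. Then a cut no larger than the minimum bisection, with both sides of size at most $(1/2+\delta)n$, can be found in time $f(\delta)n^{O(1)}$.*

For three parts, Theorem 2.3 rules out such a lossless result unless P = NP. The list still gives a constant factor for every fixed number of parts.

**Corollary 4.4.** *Let $(A,M)$ have growth $\gamma$ with exceptional fraction $\eta$. Suppose that a $p$-way partitioning has volume $V\le M$ and parts of size at most $L$. For fixed $p$ and $\delta$, we can find in polynomial time a $p$-way partitioning of volume at most $(2-2/p)V$, with parts of size at most $L+(p-1)(\delta+18\eta)N$.*

*Proof.* Let the given parts be $A_1,\ldots,A_p$, with $\mathrm{VOL}(A_p)$ largest. Each has volume at most $V$, and their volumes sum to at most $2V$. For $i<p$, let $B_i\in\mathcal L$ be the set supplied for $A_i$ by Theorem 1.2.

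Give each nonzero the least $i$ for which it belongs to $B_i$, and give it color $p$ if there is none. Each part has size at most $L+(p-1)\tau N$. A line is cut by $B_i$ for every color $i$ that it contains, except possibly the largest. The volume is thus at most
$$\sum_{i<p}\mathrm{VOL}(B_i)\le(2-2/p)V.$$
It suffices to try all $(p-1)$-tuples from $\mathcal L$. ∎

## 5 Conclusions and future work

If breaking up any portion of a matrix becomes sufficiently more expensive as the pieces get smaller, then the optimal bipartitioning volume can be attained in polynomial time, with an arbitrarily small fixed extra imbalance. The branching depth depends on the growth and the tolerance, but not on the matrix size or the volume.

The algorithm has not been implemented, and its constants are far too large for direct use. The sweeping and absorbing steps need only maximum flows, however. It would be worth testing whether they improve the choice of region in flow-based refinement [12], and measuring the growth of the matrices used in [13].

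Two theoretical questions remain. The first is whether growth $(\log q)^{1+\nu}$ already suffices. The second is whether the running time can be made almost linear in $N$.
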